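# A SHORT PROOF OF THE NULL LIMIT THEOREM FOR THE CHARACTERISTIC DISTANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper gives a short proof of the weighted chi-square null limit of the two-sample characteristic distance statistic of Li, Shi and Zhang. One argument covers fixed and growing dimension and every ratio of the two diverging sample sizes. In fixed dimension it needs a nonconstant population with finite second moments. In growing dimension it needs uniform integrability of one normalized squared inner product, and it shows that the Lévy distance to the dimension-dependent chi-square mixture tends to zero. This condition follows from the original assumptions when their trace condition is read as an exact order. We show that the theorem fails if those assumptions are only upper bounds, and we correct a misprint in the limiting kernel. The proof uses one variance identity and one characteristic function computed in two ways.

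*Key words and phrases:* Characteristic distance, Gaussian linearization, High dimensionality, Test of homogeneity, U-statistic.

## 1. Introduction

Many tests of whether two samples come from one population compare empirical characteristic functions. Li, Shi and Zhang (preprint SS-2023-0299, henceforth LSZ) proposed a version for high-dimensional data, in which the frequencies are differences of observations divided by an estimated scale. Their central result is that the statistic is asymptotically a weighted sum of centered chi-square variables under the null hypothesis. This is their Theorem 3 in fixed dimension and their Theorem 7 in growing dimension.

Limits of this form are classical for degenerate U-statistics with a fixed kernel. The usual proof truncates a spectral expansion, applies the multivariate central limit theorem and estimates the tail (Serfling, 1980, Section 5.5.2). Gretton et al. (2012) used it for the maximum mean discrepancy, and Wei, Jalali and Sutherland (2026) extended it to generalized U-statistics with arbitrary sample size ratios. Liu et al. (2026) obtained sharp rates for a fixed law and kernel. For kernels of order two that change with the dimension, Huang et al. (2023) used a Gaussian invariance principle.

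These results do not apply directly to the characteristic distance, whose kernel contains an estimator. Estimated parameters have their own theory; see de Wet and Randles (1987) and Cuparić, Milošević and Obradović (2022). LSZ first establish root-$n$ expansions for the scale (their Theorems 1 and 5). They then Taylor-expand the statistic and treat its leading part, made of U-statistics of orders $(4,2)$ and $(2,4)$, by the Hoeffding decomposition. Theirs is the only earlier proof we know. We describe it from their Section 4, as we have not seen their supplement.

The present proof simplifies each stage.

- **Estimated scale.** The derivative of the statistic with respect to the scale is bounded in mean by an absolute constant. Consistency of the estimator is therefore enough, and no rate or expansion is needed.
- **Random frequencies.** One covariance identity replaces the decomposition of the six-variable kernels.
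- **Chi-square limit.** The chi-square mixture is the conditional variance of a sum of independent real variables. The one-dimensional Lyapunov estimate then gives the limit, uniformly in the dimension, with no multivariate limit theorem or spectral tail estimate.

The individual devices are known. The feature map is standard for kernel tests (Gretton et al., 2012). The covariance argument is in the spirit of variance bounds for leave-one-out estimates (Rogers and Wagner, 1978). Linearizing a squared norm with an auxiliary Gaussian vector is the Hubbard–Stratonovich device, used for tail bounds by Hsu, Kakade and Zhang (2012). Our contribution is to combine them into a proof that uses no lemma of LSZ and no limit theorem for U-statistics.

Section 2 defines the statistic and its limit. Sections 3 and 4 state the theorem in the two regimes, and Section 5 discusses its scope. All proofs are in the Supplementary Materials below.

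## 2. Characteristic distance

We work under the null hypothesis. Thus $X,X',X_1,\dots,X_n$ and $Y,Y_1,\dots,Y_m$ are independent with a common law $F$ on $\mathbb R^p$. Throughout, $F$ has finite second moments and is not a point mass. Its mean is $\mu$ and its covariance matrix is $\Sigma$. We take $n,m\ge4$ and put

$$N=\frac{nm}{n+m},\qquad \nu=\min(n,m),\qquad \sigma^2=\operatorname{Var}\langle X_1,X_2-X_3\rangle .$$

By independence,

$$\sigma^2=2\operatorname{tr}\Sigma^2+2\mu^\top\Sigma\mu>0,\qquad E\langle X_1-X_2,X_3-X_4\rangle^2=4\operatorname{tr}\Sigma^2\le2\sigma^2. \tag{2.1}$$

The symbol $\operatorname{ave}$ denotes the average over ordered tuples of distinct indices. For a symmetric square-integrable kernel $g$, the centered kernel is

$$g^\circ(x,y)=g(x,y)-Eg(x,X)-Eg(X,y)+Eg(X,X').$$

**Definition 1.** (Empirical characteristic distance)

Let $U_n=\operatorname{ave}_{u,v,s}\langle X_u,X_v-X_s\rangle^2$ and $g_{jq}(x,y)=\cos(\langle X_j-X_q,x-y\rangle/\sqrt{U_n})$. Set

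$$A_{n,m}=\operatorname*{ave}_{j,q,a,b}\ \operatorname*{ave}_{l,l'}\big\{g_{jq}(X_a,X_b)+g_{jq}(Y_l,Y_{l'})-g_{jq}(X_a,Y_{l'})-g_{jq}(X_b,Y_l)\big\},$$

with $A_{n,m}=0$ if $U_n=0$. Define $C_{n,m}$ by interchanging the samples. The statistic is $U_{n,m}=A_{n,m}+C_{n,m}$.

This is formula (2.2) of LSZ with the symmetrization written out. To describe its limit, let

$$k_t(x,y)=\cos\frac{\langle t,x-y\rangle}{\sigma},\qquad k(x,y)=Ek_{X-X'}(x,y),\qquad h=k^\circ .$$

**Proposition 1.** *The integral operator of $h$ on $L^2(F)$ is nonnegative. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, followed by zeros if there are finitely many. Then*

$$\Lambda:=\sum_r\lambda_r=1-Ek(X,X')\le1 .$$

*On a set of $F$-measure one there is a map $\xi=(\xi_1,\xi_2,\dots)$ into $\ell^2$ such that*

$$h(x,y)=\langle\xi(x),\xi(y)\rangle,\quad \|\xi(x)\|\le2,\quad E\xi_r(X)=0,\quad E\xi_r(X)\xi_{r'}(X)=\lambda_r1_{\{r=r'\}}.$$

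Let $\zeta_1,\zeta_2,\dots$ be independent $N(0,1)$ variables, independent of the data, and define

$$V=\sum_r\lambda_r\zeta_r^2,\qquad L=2(V-\Lambda)=2\sum_r\lambda_r(\zeta_r^2-1).$$

## 3. Main Theorem in multivariate case

**Theorem 1.** *Let $F$ be a fixed law with finite second moments that is not a point mass. If $n,m\to\infty$, then under the null hypothesis*

$$\frac{nm}{n+m}U_{n,m}\xrightarrow{D}L .$$

LSZ assume that $n/(n+m)\to\theta\in[0,1]$ and express the limit through a kernel $Q$ on pairs. Their projections $\phi_A^{(2,0)}$, $\phi_A^{(1,1)}$ and $\phi_A^{(0,2)}$, with the scale inside each cosine, equal $h$, $-h$ and $h$. The next proposition recovers their form of the limit.

**Proposition 2.** *Let $\rho_r$ and $f_r$ be the nonzero eigenvalues and corresponding orthonormal eigenfunctions, on $L^2(F\otimes F)$, of*

$$Q(x,y;x',y')=h(x,x')-h(x,y')-h(x',y)+h(y,y').$$

*For $\theta\in[0,1]$, let $\alpha_r^2=(1-\theta)E_X[E_Yf_r(X,Y)]^2$ and $\beta_r^2=\theta E_Y[E_Xf_r(X,Y)]^2$. Then, with independent $N(0,1)$ variables $\zeta_{1r},\zeta_{2r}$,*

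$$L\overset{D}{=}\sum_r2\rho_r\big[(\alpha_r\zeta_{1r}+\beta_r\zeta_{2r})^2-(\alpha_r^2+\beta_r^2)\big]. \tag{3.1}$$

**Remark 1.** In LSZ the middle terms of $Q$ are printed with arguments $(x,y)$ and $(x',y')$. This is a misprint. If $h\ne0$, the printed kernel has exactly one negative eigenvalue, $-\|h\|_2$, with eigenfunction $(1+h/\|h\|_2)/\sqrt2$. The series would then contain an independent summand distributed as $-\|h\|_2(\zeta_1^2-1)$ and be unbounded below, whereas $L\ge-2$.

## 4. Main Theorem in high dimensional case

Now $p$ and $F$ may vary along a sequence on which $n,m\to\infty$. Under the null hypothesis, the assumptions of LSZ are as follows.

**(A1)** $\operatorname{tr}\Sigma^2$ is of exact order $p$.

**(A2)** $E\langle X_1,X_2-X_3\rangle^4=O(p^2)$.

LSZ write $O(p)$ in (A1). Remark 2 shows that a mere upper bound is not enough. We need only the following weaker condition.

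**(B)** The variables $R=\langle X_1,X_2-X_3\rangle^2/\sigma^2$ are uniformly integrable along the sequence.

By (2.1), conditions (A1) and (A2) give $ER^2=O(1)$, and hence (B). Condition (B) also holds for fixed $F$, since $ER=1$.

The law of $L$, which is the law of the series (3.1), now changes along the sequence. We therefore use the Lévy distance $d$ between laws, which metrizes convergence in distribution.

**Theorem 2.** *Let $n,m\to\infty$, with no restriction on the relative sizes of $n$, $m$ and $p$. Assume (B), as holds under (A1) and (A2). Then under the null hypothesis*

$$d\Big(\frac{nm}{n+m}U_{n,m},\,L\Big)\to0 .$$

*If moreover $\lambda_r\to\lambda_r^*$ for every $r$, then*

$$\frac{nm}{n+m}U_{n,m}\xrightarrow{D}2\sum_r\lambda_r^*(\zeta_r^2-1).$$

Theorem 1 is the case of fixed $F$. Together with Proposition 2, Theorems 1 and 2 give Theorems 3 and 7 of LSZ.

**Remark 2.** Take $n=m=p$. Let the first coordinate have law $(1-n^{-2})N(0,1)+n^{-2}\delta_{n^2}$, and let the other coordinates vanish. The first coordinates of the pooled sample can be coupled to agree with a standard normal sample with probability at least $1-2/n$. By Theorem 1, $NU_{n,m}$ has a nondegenerate limit. However, $\sigma\to\infty$, so

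$$\Lambda=1-E\cos\big(\langle X_1-X_2,X_3-X_4\rangle/\sigma\big)\to0$$

and $L\to0$ in probability. Multiplying the data by $n^{-2}$ changes neither $U_{n,m}$ nor $L$, and it makes both quantities in (A1) and (A2) bounded. The theorem is therefore false under upper bounds alone.

## 5. Discussion

Two features of the statistic keep the proof short. It is unchanged by centering its kernel at every frequency and every scale, and this property survives differentiation in the scale. Also, its averaged kernel is nonnegative definite with trace at most one, whatever the dimension.

Like the theorem of LSZ, Theorem 2 concerns the normalization $nm/(n+m)$. Its limit is zero when all eigenvalues tend to zero, and we make no claim about a finer normalization in that case. The other results of LSZ, including those on consistency and on alternatives, are neither used nor reproved here.

## Supplementary Materials

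### S1. Proofs of the propositions

**Proof of Proposition 1.** Consider the Hilbert space of $\mathbb R^2$-valued functions of $t$ that are square integrable for the law of $X-X'$. Its elements

$$\varphi(x):\ t\mapsto\big(\cos(\langle t,x\rangle/\sigma),\ \sin(\langle t,x\rangle/\sigma)\big)$$

have norm one and satisfy $\langle\varphi(x),\varphi(y)\rangle=k(x,y)$. Hence $\xi(x)=\varphi(x)-E\varphi(X)$ has norm at most 2, and $\langle\xi(x),\xi(y)\rangle=h(x,y)$.

The covariance operator of $\xi(X)$ is nonnegative with trace $1-\|E\varphi(X)\|^2=1-Ek(X,X')$, which is at most one. It therefore has an orthonormal eigenbasis. The coordinates of $\xi(X)$ in this basis are centered and uncorrelated, and their variances are the eigenvalues. Discard those of variance zero, which vanish almost surely, and call the others $\xi_r$. Then $h(x,y)=\sum_r\xi_r(x)\xi_r(y)$, so their variances are exactly the nonzero eigenvalues of $h$. ∎

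**Proof of Proposition 2.** We have $Q=\langle\xi(x)-\xi(y),\xi(x')-\xi(y')\rangle$. For $\lambda_r>0$, the functions

$$f_r(x,y)=\frac{\xi_r(x)-\xi_r(y)}{\sqrt{2\lambda_r}}$$

are orthonormal, so they diagonalize $Q$ with $\rho_r=2\lambda_r$. Any other choice of eigenfunctions corresponds to another choice of eigenbasis above. Thus $\alpha_r^2=(1-\theta)/2$ and $\beta_r^2=\theta/2$. The terms of (3.1) are independent, and the $r$th has the law of $2\lambda_r(\zeta_r^2-1)$. ∎

### S2. A variance identity

Write the pooled sample as $Z_1,\dots,Z_{n+m}$, with the $X$'s first. Put $w_a=\sqrt N/n$ for $a\le n$ and $w_a=-\sqrt N/m$ for $a>n$. Then

$$\sum_aw_a^2=1,\qquad \max_a w_a^2\le1/\nu .$$

For a symmetric kernel $g$, the variables $g^\circ(Z_a,Z_b)$ attached to different unordered pairs are orthogonal, because $g^\circ$ has mean zero in each argument. For the same reason, $g^\circ$ is orthogonal to $g-g^\circ$. So for any symmetric coefficients $c_{ab}$,

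$$E\Big\{\sum_{a\ne b}c_{ab}\,g^\circ(Z_a,Z_b)\Big\}^2=2Eg^\circ(X,X')^2\sum_{a\ne b}c_{ab}^2\le2Eg(X,X')^2\sum_{a\ne b}c_{ab}^2 . \tag{S.1}$$

Define

$$M(g)=N\operatorname*{ave}_{a,b}\ \operatorname*{ave}_{l,l'}\big\{g(X_a,X_b)+g(Y_l,Y_{l'})-g(X_a,Y_{l'})-g(X_b,Y_l)\big\}.$$

Let $M_{jq}(g)$ be the same expression with the first average restricted to $a,b\notin\{j,q\}$. By symmetry, $M(g)=\operatorname{ave}_{j,q}M_{jq}(g)$. The expression in braces is unchanged when $g$ is replaced by $g^\circ$, so

$$M_{jq}(g)=\sum_{\substack{a\ne b\\ a,b\notin\{j,q\}}}c_{ab}\,g^\circ(Z_a,Z_b),\qquad |c_{ab}|\le8|w_aw_b| . \tag{S.2}$$

Indeed, $c_{ab}/(w_aw_b)$ equals $n^2/\{(n-2)(n-3)\}$ for two $X$'s, $m/(m-1)$ for two $Y$'s, and $n/(n-2)$ for a mixed pair. Since the sum omits $X_j$ and $X_q$, we may apply (S.1) conditionally when $g$ depends on these two observations.

Definition 1 now reads $NA_{n,m}=A(\hat s)$, where

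$$A(s)=\operatorname*{ave}_{j,q}M_{jq}\big(k_{s(X_j-X_q)}\big),\qquad \hat s=\sigma/\sqrt{U_n},$$

and $\hat s=0$ if $U_n=0$.

### S3. Reduction to a squared norm

Let $W=\sum_aw_a\xi(Z_a)$. The constants implied by $O(\cdot)$ in this section are absolute.

**Lemma 1.** *Under (B), $A(\hat s)-A(1)\to0$ in probability.*

**Proof.** The ratio $U_n/\sigma^2$ is an average of copies of $R$ indexed by triples. Copies on disjoint triples are independent, and the proportion of pairs of triples that overlap is at most $9/n$. Truncating $R$ at a level $K$ therefore gives

$$E|U_n/\sigma^2-1|\le3K/\sqrt n+2E(R-K)_+ .$$

By (B), $\hat s\to1$ in probability.

Next, $|\partial_sk_{st}(x,y)|\le|\langle t,x-y\rangle|/\sigma$. By (S.1), (S.2) and (2.1), each term $M_{jq}(\partial_sk_{s(X_j-X_q)})$ has second moment at most $2\cdot2\cdot64=256$. Hence $E|A'(s)|\le16$ for every $s$. On the event $|\hat s-1|\le\delta$,

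$$|A(\hat s)-A(1)|\le\int_{1-\delta}^{1+\delta}|A'(s)|\,ds .$$

Markov's inequality gives

$$P\big(|A(\hat s)-A(1)|>\varepsilon\big)\le P(|\hat s-1|>\delta)+32\delta/\varepsilon .$$

Let $n,m\to\infty$ and then $\delta\to0$. ∎

**Lemma 2.** $E\{A(1)-M(k)\}^2=O(1/\nu)$.

**Proof.** The difference is the average of $D_{jq}=M_{jq}(k_{X_j-X_q}-k)$. These kernels are bounded by 2, so $ED_{jq}^2=O(1)$ by (S.1) and (S.2). The proportion of pairs $(j,q),(j',q')$ that overlap is at most $4/n$. It therefore suffices to show that $ED_{12}D_{34}=O(1/\nu)$.

Let $E_{jq}$ denote integration over $X_j$ and $X_q$ only. These operators are commuting orthogonal projections in $L^2$, and $E_{jq}D_{jq}=0$ by the definition of $k$. Consequently,

$$ED_{12}D_{34}=E\big[(D_{12}-E_{34}D_{12})(D_{34}-E_{12}D_{34})\big].$$

In the representation (S.2), $D_{12}-E_{34}D_{12}$ consists exactly of the terms with $a$ or $b$ in $\{3,4\}$. By (S.1), its second moment is $O(w_3^2+w_4^2)=O(1/\nu)$. The same holds for the other factor, and the Cauchy–Schwarz inequality completes the proof. ∎

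**Lemma 3.** $E\{M(k)-(\|W\|^2-\Lambda)\}^2=O(1/\nu)$.

**Proof.** As in (S.2), $M(k)=\sum_{a\ne b}(1+e_{ab})w_aw_bh(Z_a,Z_b)$, where $e_{ab}$ is $1/(n-1)$, $1/(m-1)$ or $0$. Since $\|W\|^2=\sum_{a,b}w_aw_bh(Z_a,Z_b)$, the difference equals

$$\sum_{a\ne b}e_{ab}w_aw_bh(Z_a,Z_b)-\sum_aw_a^2\big\{\|\xi(Z_a)\|^2-\Lambda\big\}.$$

The first sum has second moment $O(\nu^{-2})$ by (S.1). In the second, the variables in braces are independent, centered and bounded by 4. Its second moment is therefore $O(\sum_aw_a^4)=O(1/\nu)$. ∎

### S4. The chi-square limit

**Lemma 4.** *For every $u>0$,*

$$\big|Ee^{-u^2\|W\|^2/2}-Ee^{-u^2V/2}\big|\le2u^3/\sqrt\nu .$$

**Proof.** By bounded convergence, it suffices to prove the bound with only finitely many coordinates $r$ retained in $W$ and $V$. Put

$$\eta_a=\sum_r\zeta_r\xi_r(Z_a),\qquad S=\sum_aw_a\eta_a .$$

We compute $Ee^{iuS}$ in two ways.

Given the data, $S$ is $N(0,\|W\|^2)$. Hence $Ee^{iuS}=Ee^{-u^2\|W\|^2/2}$.

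Given $\zeta=(\zeta_r)$, the $\eta_a$ are independent and identically distributed, with mean zero and variance $\sum_r\lambda_r\zeta_r^2=V$. Let $\tau=E(|\eta_1|^3\mid\zeta)$, so that $V^{3/2}\le\tau$. The conditional law of $\eta_a$ and the law $N(0,V)$ have the same first two moments. Since $E|\zeta_1|^3<2$, Taylor's formula for $e^{ix}$ gives

$$\big|E(e^{iuw_a\eta_a}\mid\zeta)-e^{-u^2w_a^2V/2}\big|\le\frac{u^3|w_a|^3}{6}\,(\tau+2V^{3/2})\le\frac{u^3|w_a|^3\tau}{2}.$$

For complex numbers of modulus at most one, $|\prod_a x_a-\prod_a y_a|\le\sum_a|x_a-y_a|$. Since $\sum_aw_a^2=1$ and $\sum_a|w_a|^3\le\nu^{-1/2}$, we obtain

$$\big|E(e^{iuS}\mid\zeta)-e^{-u^2V/2}\big|\le\frac{u^3\tau}{2\sqrt\nu}.$$

Finally, conditioning on $Z_1$ shows that $E\tau\le2E\|\xi(Z_1)\|^3\le4\Lambda\le4$. Taking expectations proves the lemma. ∎

**Proof of Theorems 1 and 2.** Lemmas 1–3 give $NA_{n,m}=\|W\|^2-\Lambda+o_P(1)$. Interchanging the samples only changes the sign of $W$, so the same formula holds for $NC_{n,m}$. Thus

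$$NU_{n,m}=2(\|W\|^2-\Lambda)+o_P(1). \tag{S.3}$$

Since $V\ge0$ and $EV=\Lambda\le1$, every subsequence has a further subsequence along which $\Lambda\to\Lambda^*$ and $V\xrightarrow{D}V^*$, for some $\Lambda^*$ and some finite $V^*$. By Lemma 4, along this subsequence $Ee^{-v\|W\|^2}\to Ee^{-vV^*}$ for every $v>0$.

For nonnegative random variables, pointwise convergence of Laplace transforms to the transform of a probability law implies convergence in distribution (Feller, 1971, Section XIII.1). Hence $\|W\|^2\xrightarrow{D}V^*$. By (S.3), both $NU_{n,m}$ and $L$ converge in distribution to $2(V^*-\Lambda^*)$ along this subsequence. It follows that $d(NU_{n,m},L)\to0$ along the whole sequence. For fixed $F$, this is Theorem 1.

Finally, suppose that $\lambda_r\to\lambda_r^*$ for every $r$. Since $0\le\lambda_r\le1/r$, dominated convergence gives

$$E\Big\{L-2\sum_r\lambda_r^*(\zeta_r^2-1)\Big\}^2=8\sum_r(\lambda_r-\lambda_r^*)^2\to0 .$$

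This proves the last assertion of Theorem 2. ∎
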